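# Symmetry-Corrected Randomized Orthogonal Projection Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Applied to a symmetric matrix, the randomized Arnoldi process returns a Hessenberg matrix with noise above the superdiagonal. We determine how much of the sketching error can be removed by exploiting this visible loss of symmetry. With a Gaussian sketch of $\ell$ rows, the mean squared sine of the angle between the $k$-th randomized residual and the $k$-th conjugate gradient residual is $k/(\ell+1)$. For $\ell\ge Ck$, a correction computed from the sketches alone reduces it to $O(d_k/\ell)$, where $d_k\in[1,k]$ is the expected number of trees in a random spanning forest on the Ritz values. This is locally minimax optimal among methods that use only the sketches, with sharp constant as $\ell/k\to\infty$. If the $N$-th Krylov subspace contains no approximate eigenvector with relative residual below $\tau$, the average of $d_1,\dots,d_N$ is at most $2+4\log(1/\tau)$. All results are in exact arithmetic.

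## 1 Introduction

Consider a linear system $Ax=b$, with $A\in\mathbb R^{n\times n}$ symmetric, an initial guess $x_0$ and its residual $r_0$. An orthogonal projection method selects $\breve x_k\in x_0+\mathcal K_k$, where
$$\mathcal K_k=\mathrm{Span}\{r_0,Ar_0,\dots,A^{k-1}r_0\},$$
so that the residual is orthogonal to $\mathcal K_k$. This residual is a multiple of the Lanczos vector $\breve v_{k+1}$. A randomized orthogonal projection method (ROPM) imposes orthogonality on the sketches instead, using a matrix $\Omega\in\mathbb R^{\ell\times n}$. Its residual is a multiple of the randomized Arnoldi vector $v_{k+1}$. For a Gaussian sketch,
$$\mathbb E\sin^2\angle(v_{k+1},\breve v_{k+1})=\frac{k}{\ell+1}.\tag{1}$$
With the usual choice of $\ell$ proportional to $k$, the angle is therefore of constant order.

Sketched Krylov solvers were developed in [2, 3, 4]. Timsit, Grigori and Balabanov [1] studied ROPMs for symmetric positive definite (SPD) matrices. Their a priori quasi-optimality bound needs a sampling size of order $k\,\mathrm{cond}(A)$. They also observed Gaussian-looking noise above the superdiagonal of the randomized Hessenberg matrix, and identified it as an obstacle to short recurrences. Zhou and Tisseur [6] have since derived exact laws for the first-order perturbation of Ritz values. Grigori, Kressner, Shao and Simunec [5] remove the perturbation completely by solving a least-squares problem with the long basis vectors. When only sketches are used, the known accuracy is of order $k/\ell$. For unstructured least-squares problems this order cannot be improved, either by changing the embedding [7] or, for Gaussian embeddings, by changing the estimator [8].

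The noise seen in [1] occupies entries whose true value is known to be zero, so it is a measurement of the sketching error. This suggests a question: *how much of the error (1) can be removed using that measurement?*

We answer it by replacing $k$ with an explicit number. Let $\theta_1,\dots,\theta_k$ be the Ritz values of $A$ on $\mathcal K_k$, and let $\rho_1,\dots,\rho_k$ be the residual norms of the Ritz pairs. Define a symmetric matrix $L_k$ and a number $d_k$ by
$$g^tL_kg=\sum_{i<j}\frac{(\rho_jg_i-\rho_ig_j)^2}{(\theta_i-\theta_j)^2},\qquad d_k=\mathrm{tr}\,(I+L_k)^{-1}.\tag{2}$$
For a Gaussian sketch with $\ell\ge Ck$, we compute from the sketches the coefficients of a vector $\hat z$ with
$$\mathbb E\sin^2\angle(\hat z,\breve v_{k+1})\le\Big(1+C\sqrt{\tfrac{k+\log\ell}{\ell}}\Big)\frac{d_k}{\ell}\tag{3}$$
(Theorem 3.4). Near every symmetric problem, no method using only the sketches can achieve less than $(1-C(k/\ell)^{1/3})\,d_k/\ell$ (Theorem 4.1).

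At an individual step $d_k$ can be close to $k$, but it obeys a sum rule (Theorem 5.1). Suppose that $\|Ay-\theta y\|\ge\tau w\|y\|$ for all $y\in\mathcal K_N$ and all real $\theta$, where $w$ is half the width of the spectrum. Then
$$\frac1N\sum_{k=1}^Nd_k\le2+4\log\frac1\tau.\tag{4}$$
When $1/\tau$ is polynomial in $N$ and $\ell$ is a large fixed multiple of $N$, the corrected error averaged over the first $N$ steps is thus $O(\log N/N)$. The uncorrected error does not tend to zero.

For SPD systems, the corrected solver is quasi-optimal with constant probability at sampling size $O(k+d_k\,\mathrm{cond}(A))$. We give systems with $d_k=O(\log k)$ on which the Gaussian ROPM needs a sampling size of order $k\,\mathrm{cond}(A)$.

The correction is an instance of generalized least squares for linearly structured covariance matrices. Its asymptotic efficiency in fixed dimension is classical [9, 10], and additive error bounds for Toeplitz structure appear in [11]. What is new here, to our knowledge, is the formula (2) for the attainable accuracy, the matching bounds with constants independent of $A$ and $k$, and the sum rule. These results concern the information contained in the sketches. With exact inner products, the Lanczos process of course produces $\breve v_{k+1}$ itself.

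Section 2 fixes notation. Section 3 presents the corrected method and Section 4 the lower bound. Section 5 proves the sum rule, and Section 6 works out two examples.

## 2 Preliminaries

### 2.1 Notations

As in [1], a breve marks deterministic quantities. A hat marks corrected ones. Throughout, $A$ is real symmetric and $\dim\mathcal K_{k+1}=k+1$. Definiteness is assumed only where stated. The letters $C,c$ denote positive absolute constants that may change between occurrences.

Symmetric matrices carry the inner product $\langle X,Y\rangle=\mathrm{tr}(XY)$. For a symmetric $X$ of order $k+1$, $X_{11}$ is its leading block of order $k$, and $X_{12}\in\mathbb R^k$ is the rest of its last column above the diagonal. The space of real polynomials of degree at most $k$ is $\mathbb P_k$.

### 2.2 Standard Krylov methods

The Lanczos process gives orthonormal vectors $\breve v_1,\dots,\breve v_{k+1}$ with
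$$A\breve V_k=\breve V_kT_k+\beta_k\breve v_{k+1}e_k^t,$$
where $T_k$ is symmetric tridiagonal with positive off-diagonal entries $\beta_1,\dots,\beta_{k-1}$, and $\beta_k>0$. We identify $p\in\mathbb P_k$ with $p(A)\breve v_1\in\mathcal K_{k+1}$. Then $\breve v_{j+1}$ is the orthonormal polynomial $p_j$, with leading coefficient $\gamma_j=(\beta_1\cdots\beta_j)^{-1}$ and $\gamma_0=1$.

The Ritz values $\theta_i$ are the zeros of $p_k$ and are distinct. We choose the signs of the orthonormal Ritz vectors $u_i$ so that
$$Au_i-\theta_iu_i=\rho_i\breve v_{k+1},\qquad\rho_i>0,\qquad\sum_i\rho_i^2=\beta_k^2.\tag{5}$$
As polynomials, $u_i(t)=\rho_ip_k(t)/(t-\theta_i)$.

### 2.3 Random sketching

A matrix $\Omega$ is an $\epsilon$-embedding of $\mathcal K_{k+1}$ if $(1-\epsilon)\|y\|^2\le\|\Omega y\|^2\le(1+\epsilon)\|y\|^2$ on that subspace. Randomized Arnoldi [2] produces $V_{k+1}$ and an upper Hessenberg matrix $H\in\mathbb R^{(k+1)\times k}$ with
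$$AV_k=V_{k+1}H,\qquad(\Omega V_{k+1})^t\Omega V_{k+1}=I.$$
Thus $V_{k+1}=\breve V_{k+1}R^{-1}$, where $R$ is the triangular factor of $\Omega\breve V_{k+1}$. We write $H_k$ for the first $k$ rows of $H$.

A Gaussian sketch has independent $\mathcal N(0,1/\ell)$ entries. The vector $v_{k+1}$ is parallel to $\breve v_{k+1}-\breve V_k\psi$, with $\psi=(\Omega\breve V_k)^+\Omega\breve v_{k+1}$. For a Gaussian sketch with $\ell>k$, this vector has a multivariate Student law (see [6]), and $\|\psi\|^2$ is a ratio $\chi^2_k/\chi^2_{\ell-k+1}$ of independent variables. Hence
$$\sin^2\angle(v_{k+1},\breve v_{k+1})\sim\frac{\chi_k^2}{\chi^2_k+\chi^2_{\ell-k+1}},\tag{6}$$
whose mean is (1).

We use two standard facts about a Gaussian sketch.

* **(G1)** [17] With probability at least $1-2e^{-t^2/2}$, all singular values of $\Omega\breve V_{k+1}$ lie within $(\sqrt{k+1}+t)/\sqrt\ell$ of $1$.
* **(G2)** [18] Let $M$ be symmetric and $0<t\le\ell$. With probability at least $1-2e^{-t}$, we have $|\langle M,\Omega^t\Omega-I\rangle|\le4\|M\|_F\sqrt{t/\ell}$.

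## 3 Corrected Randomized Orthogonal Projection Methods

### 3.1 Compatible forms

**Definition 3.1.** A symmetric bilinear form $X$ on $\mathcal K_{k+1}$ is *compatible* if $X(Ay,y')=X(y,Ay')$ for all $y,y'\in\mathcal K_k$. We denote by $\mathcal H_k$ the space of matrices of compatible forms in the basis $\breve V_{k+1}$.

Compatibility says that $X(t^i,t^j)$ depends only on $i+j$. Equivalently, $X(p,q)=\mu(pq)$ for a linear functional $\mu$ on $\mathbb P_{2k}$. Hence $\dim\mathcal H_k=2k+1$. The Euclidean inner product is compatible, so $I\in\mathcal H_k$.

Compatibility can be tested without knowing the Lanczos basis. A form with matrix $Y$ in the basis $V_{k+1}$ is compatible exactly when $[I_k\ 0]\,YH$ is symmetric. In particular, the sketched inner product is compatible exactly when $H_k$ is symmetric. The noise observed in [1] records the failure of this condition.

The next lemma rests on the classical relation between Hankel and Loewner matrices [12].

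**Lemma 3.2.** *For a compatible form $X$, put $a_i=X(u_i,u_i)$ and $g_i=X(u_i,\breve v_{k+1})$ for $i\le k$, and $a_{k+1}=X(\breve v_{k+1},\breve v_{k+1})$. Then $(a,g)$ are linear coordinates on $\mathcal H_k$, and*
$$\|X\|_F^2=\|a\|^2+2g^t(I+L_k)g.\tag{7}$$
*Moreover, $\mathcal H_k$ has an orthonormal basis $B_1,\dots,B_{2k+1}$ such that the vectors $b_j=(B_j)_{12}$ are mutually orthogonal, vanish for $j>k$, and satisfy $\sum_j\|b_j\|^2=d_k/2$.*

*Proof.* Substituting (5) into $X(Au_i,u_j)=X(u_i,Au_j)$ gives
$$X(u_i,u_j)=\frac{\rho_jg_i-\rho_ig_j}{\theta_i-\theta_j}\qquad(i\ne j).$$
The $2k+1$ numbers $(a,g)$ therefore determine $X$, and so are coordinates. Summing the squared entries of $X$ in the orthonormal basis $u_1,\dots,u_k,\breve v_{k+1}$ gives (7).

Since $\|X_{12}\|=\|g\|$, (7) shows that the map $X\mapsto X_{12}$ on $\mathcal H_k$ has squared Hilbert–Schmidt norm $\frac12\mathrm{tr}(I+L_k)^{-1}$. Take its right singular vectors as the $B_j$. ∎

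The matrix $L_k$ is positive semidefinite and annihilates $(\rho_i)_i$, so $1\le d_k\le k$.

The number $d_k$ also has a combinatorial meaning. Put $D=\mathrm{diag}(\rho_i^2)$. Then $W=D^{1/2}L_kD^{1/2}$ is the Laplacian of the complete graph on the Ritz values with edge weights $\rho_i^2\rho_j^2/(\theta_i-\theta_j)^2$. Give each rooted spanning forest the product of its edge weights and of the numbers $\rho_i^2$ at its roots. By the matrix-forest theorem [15], $\det(sD+W)$ is the sum of these weights, each multiplied by $s^{\#\text{trees}}$. The logarithmic derivative at $s=1$ equals $d_k$. Thus $d_k$ is the expected number of trees in a forest drawn with probability proportional to its weight.

### 3.2 Corrected randomized Arnoldi

We split the sketch into two blocks $\Omega_1,\Omega_2$, with $\ell_1$ and $\ell_2$ rows. The first builds a well-conditioned basis. The second estimates the Gram matrix of that basis, and the estimate is then made compatible.

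> **Algorithm 1: corrected ROPM.**
> 1. Run $k$ steps of randomized Arnoldi with $\Omega_1$, obtaining $V_{k+1}$ and $H$.
> 2. Form $S=(\Omega_2V_{k+1})^t\Omega_2V_{k+1}$.
> 3. Among symmetric matrices $Y$ with $[I_k\ 0]\,YH$ symmetric, take the one minimizing $\|Y-S\|_F$.
> 4. Set $f=Y_{11}^{-1}Y_{12}$, $\ \hat z=v_{k+1}-V_kf$ and $\hat H_k=H_k+h_{k+1,k}fe_k^t$.
> 5. Return $\hat x_k=x_0+\|\Omega_1r_0\|\,V_k\hat H_k^{-1}e_1$.

Step 4 is the update of [5], with $Y$ in place of the true Gram matrix. It gives $AV_k=V_k\hat H_k+h_{k+1,k}\hat ze_k^t$, so the residual of $\hat x_k$ is a multiple of $\hat z$.

Step 3 costs $O(k^3)$ operations. Let $\pi(t)$ list the values at $t$ of the polynomials $v_1,\dots,v_{k+1}$; it is obtained from $H$ in $O(k^2)$ operations. The matrices $\pi(t)\pi(t)^t$ at any $2k+1$ distinct real points form a basis of the admissible $Y$. The normal equations then have entries $(\pi(s)^t\pi(t))^2$ and right-hand sides $\pi(t)^tS\pi(t)$. We make no claim about their conditioning.

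For the second block we need only that
$$\mathbb E\,\Omega_2^t\Omega_2=I,\qquad\mathrm{Var}\,\langle M,\Omega_2^t\Omega_2\rangle\le\frac2{\ell_2}\|M\|_F^2\quad\text{for all symmetric }M.\tag{8}$$
Gaussian, Rademacher and CountSketch matrices satisfy (8).

**Proposition 3.3.** *Fix an $\epsilon$-embedding $\Omega_1$ of $\mathcal K_{k+1}$, with $\epsilon<1$, and let $\Omega_2$ satisfy (8). Let $I+Z$ be the matrix of the form $Y$ in the Lanczos basis, and put $c_\epsilon=(1+\epsilon^2)/(1-\epsilon^2)$. Then*
$$\mathbb E\|Z\|_F^2\le c_\epsilon^2\,\frac{4k+2}{\ell_2},\qquad\mathbb E\|Z_{12}\|^2\le c_\epsilon^2\,\frac{d_k}{\ell_2}.\tag{9}$$
*If $\|Z\|_F<1$, then $\hat z$ is parallel to $\breve v_{k+1}-\breve V_k\psi$ for a vector $\psi$ with*
$$\tan\angle(\hat z,\breve v_{k+1})=\|\psi\|\le\frac{\|Z_{12}\|}{1-\|Z\|_F}.\tag{10}$$

*Proof.* A form with matrix $X$ in the Lanczos basis has matrix $R^{-t}XR^{-1}$ in the basis $V_{k+1}$. Step 3 therefore applies to $\breve S=(\Omega_2\breve V_{k+1})^t\Omega_2\breve V_{k+1}$ the projector $\Pi$ onto $\mathcal H_k$ that is orthogonal for the norm $\|R^{-t}XR^{-1}\|_F$. Since $\Pi I=I$, we have $Z=\Pi(\breve S-I)$.

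We first bound $\Pi$ in the Frobenius norm. The square of the norm just introduced is $\langle X,\mathcal MX\rangle$, for a self-adjoint operator $\mathcal M$ with spectrum in $[(1+\epsilon)^{-2},(1-\epsilon)^{-2}]$. A multiple of $\mathcal M$ lies within $\vartheta=2\epsilon/(1+\epsilon^2)$ of the identity. For $X\in\mathcal H_k$ and $X'\in\ker\Pi$ we have $\langle X,\mathcal MX'\rangle=0$, so $|\langle X,X'\rangle|\le\vartheta\|X\|_F\|X'\|_F$. It follows that $\|X+X'\|_F^2\ge(1-\vartheta^2)\|X\|_F^2$, and hence $\|\Pi\|\le(1-\vartheta^2)^{-1/2}=c_\epsilon$.

For $M\in\mathcal H_k$ we obtain
$$\langle M,Z\rangle=\langle\Pi^*M,\breve S-I\rangle,\qquad\|\Pi^*M\|_F\le c_\epsilon\|M\|_F.\tag{11}$$
By (8), $\mathbb E\langle B_j,Z\rangle^2\le2c_\epsilon^2/\ell_2$. Lemma 3.2 gives
$$\|Z\|_F^2=\sum_j\langle B_j,Z\rangle^2,\qquad\|Z_{12}\|^2=\sum_j\|b_j\|^2\langle B_j,Z\rangle^2,$$
which proves (9).

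Finally, $\hat z$ is orthogonal to $\mathcal K_k$ for the form $I+Z$. Hence $\psi=(I+Z_{11})^{-1}Z_{12}$, which proves (10). ∎

**Theorem 3.4.** *Let $k\le N$, $\ell\ge CN$ and $m=N+\log\ell$. Let $\Omega_1,\Omega_2$ be independent Gaussian sketches with $\ell_1=\lceil\sqrt{m\ell}\,\rceil$ and $\ell_2=\ell-\ell_1$ rows. Then*
$$\mathbb E\sin^2\angle(\hat z,\breve v_{k+1})\le\Big(1+C\sqrt{m/\ell}\Big)\frac{d_k}\ell,$$
*where the sine is counted as $1$ if $\hat z$ is undefined.*

*Proof.* The hypothesis makes $m/\ell$ smaller than any prescribed absolute constant. By (G1) with $t=2\sqrt{\log\ell}$, outside an event of probability $2\ell^{-2}$ the matrix $\Omega_1$ is an $\epsilon$-embedding with
$$\epsilon^2\le Cm/\ell_1\le C\sqrt{m/\ell}\le\tfrac14.$$
Condition on such an $\Omega_1$.

The unit sphere of $\mathcal H_k$ has a $\frac12$-net with at most $5^{2k+1}$ points. Apply (11) and (G2) at each of them, with $t=(2k+1)\log5+2\log\ell$. This gives $\|Z\|_F\le C\sqrt{m/\ell}$ outside an event of probability $2\ell^{-2}$.

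By (9) and (10), the expectation in the theorem is at most
$$\frac{c_\epsilon^2}{(1-C\sqrt{m/\ell})^2}\,\frac{d_k}{\ell_2}+\frac4{\ell^2}.$$
Both $c_\epsilon^2$ and $\ell/\ell_2$ are $1+O(\sqrt{m/\ell})$, and $d_k\ge1$. ∎

Taking $N=k$ gives (3).

The Hessenberg matrix alone is enough to attain this bound. Run randomized Arnoldi with the whole Gaussian sketch $\Omega$. The frame $\Omega V_{k+1}$ is uniformly distributed and independent of $R$, hence of $V_{k+1}$ and $H$. We may replace it by a freshly drawn uniform frame, split the rows of that frame, and carry out the orthonormalization and correction of Algorithm 1 on coefficient vectors. The law of $\hat z$ is unchanged.

### 3.3 Quasi-optimality

**Corollary 3.5.** *Let $A$ be SPD, $\kappa=\mathrm{cond}(A)$ and $0<\zeta\le1$. Fix a $\frac12$-embedding $\Omega_1$ of $\mathcal K_{k+1}$, and let $\Omega_2$ satisfy (8). With probability at least $1-(67k+45\kappa d_k/\zeta)/\ell_2$, Algorithm 1 is well defined and*
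$$\|x-\hat x_k\|_A^2\le(1+\zeta)\,\|x-\breve x_k\|_A^2.$$

*Proof.* Here $c_\epsilon^2=25/9$. By (9) and Markov's inequality, with the stated probability we have $\|Z\|_F\le\frac12$ and $\|Z_{12}\|^2\le\zeta/(16\kappa)$. By (10), $4\kappa\|\psi\|^2\le\zeta$ on this event.

Write $\breve r_k=\omega\breve v_{k+1}$. The residual of $\breve x_k+\breve V_ky$ is a multiple of $\breve v_{k+1}-\breve V_k\psi$ exactly when
$$(T_k+\beta_k\psi e_k^t)\,y=\omega\psi.$$
The matrix on the left is similar to $\hat H_k$. It is invertible when the denominator below is nonzero, and then Galerkin orthogonality gives
$$\|x-\hat x_k\|_A^2-\|x-\breve x_k\|_A^2=y^tT_ky=\frac{\omega^2\,\psi^tT_k^{-1}\psi}{(1+\beta_ke_k^tT_k^{-1}\psi)^2}.\tag{12}$$

Since $\omega^2\le\lambda_{\max}\|x-\breve x_k\|_A^2$ and $T_k\succeq\lambda_{\min}I$, the numerator is at most $\kappa\|\psi\|^2\|x-\breve x_k\|_A^2$. For the denominator, put $q=\breve V_kT_k^{-1}\psi$. The component of $Aq$ along $\breve v_{k+1}$ is $\beta_ke_k^tT_k^{-1}\psi$, so
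$$(\beta_ke_k^tT_k^{-1}\psi)^2\le\|Aq\|^2\le\lambda_{\max}\,\psi^tT_k^{-1}\psi\le\kappa\|\psi\|^2\le\tfrac14.$$
The denominator in (12) is thus at least $\frac14$, and the result follows. ∎

## 4 Optimality of the correction

By a *sketch-based method* we mean a possibly randomized rule that receives
$$\Omega r_0,\ \Omega Ar_0,\ \dots,\ \Omega A^kr_0$$
and returns a nonzero polynomial $\hat p\in\mathbb P_k$. These data determine the sketch of every vector $p(A)r_0$ with $p\in\mathbb P_k$. Randomized Arnoldi and Algorithm 1 are both of this kind.

**Theorem 4.1.** *Fix a symmetric problem $(A,r_0)$ and $0<\delta\le c$. There is a probability distribution on symmetric problems $(A',r_0')$ of the same dimension with the following properties.*

1. *Every problem drawn from it satisfies $|d_k'/d_k-1|\le C\delta$, and*
$$(1-\delta)\|p(A)r_0\|^2\le\|p(A')r_0'\|^2\le(1+\delta)\|p(A)r_0\|^2\qquad(p\in\mathbb P_k).$$
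2. *For a Gaussian sketch with any number $\ell$ of rows, every sketch-based method satisfies*
$$\mathbb E\sin^2\angle\big(\hat p(A')r_0',\breve v_{k+1}'\big)\ge(1-C\delta)\,\frac{d_k}{\ell+2\pi^2k/\delta^2}.$$

The method is allowed to know the distribution. The matrices $A'$ need not be definite.

*Proof.* Assume $\|r_0\|=1$. Put $\sigma=d_k/2$ and $h=\delta/\sqrt k$.

*The family.* Draw $\xi_1,\dots,\xi_k$ independently with density $h^{-1}\cos^2(\pi\xi/2h)$ on $[-h,h]$. This density has Fisher information $\pi^2/h^2$. With the basis of Lemma 3.2, set
$$X=\sum_{j\le k}\xi_jB_j,\qquad G=I+X.$$
Then $\|X\|_F\le\delta$, so $G$ defines a compatible inner product on $\mathbb P_k$.

For this inner product, multiplication by $t$ is symmetric on $\mathbb P_{k-1}$. It extends to a symmetric operator $A'$ on $\mathbb P_k$, by choosing the last diagonal entry arbitrarily. Let $r_0'$ be the constant polynomial $1$, and embed the problem isometrically in $\mathbb R^n$. The vectors $p_j(A')r_0'$, $0\le j\le k$, have Gram matrix $G$. This gives the norm comparison in part 1. It also shows that the data are equivalent to $\ell$ independent samples from $\mathcal N(0,G)$.

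In the basis $p_0,\dots,p_k$, the vector $\breve v'_{k+1}$ is parallel to $(-\psi,1)$, where $\psi=(I+X_{11})^{-1}X_{12}$. Since $\|X_{12}\|^2\le h^2\sigma$ and $\sigma\le k/2$,
$$\|\psi\|\le2h\sqrt\sigma\le2\delta.\tag{13}$$

*Stability of $d_k$.* The two problems have the same compatible forms on $\mathbb P_k$. By Lemma 3.2, $\sqrt{d_k'/2}$ is the Hilbert–Schmidt norm of the map $M\mapsto M(\cdot,\breve v'_{k+1})|_{\mathbb P_{k-1}}$, with all norms induced by $G$. Passing to the original norms changes this by a factor $1+O(\delta)$. Up to another such factor, the map is
$$M\mapsto M_{12}-M_{11}\psi\qquad(M\in\mathcal H_k).$$
The first term has Hilbert–Schmidt norm $\sqrt\sigma$. The second has norm at most $\sqrt{2k+1}\,\|\psi\|\le4\delta\sqrt\sigma$. This completes part 1.

*Reduction to a quadratic loss.* Let $(y_1,y_2)\in\mathbb R^k\times\mathbb R$ be the coefficient vector of $\hat p$ in the basis $p_0,\dots,p_k$, scaled to unit length. Put
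$$\hat\varphi=-y_2y_1,\qquad\varphi=\frac{\psi}{1+\|\psi\|^2}.$$
Up to sign, these are the off-diagonal blocks of the orthogonal projectors onto $(y_1,y_2)$ and $(-\psi,1)$. The squared Frobenius distance of these projectors is twice the squared sine of the Euclidean angle between the coefficient vectors. Comparing with the angle for $G$, we get
$$\|\hat\varphi-\varphi\|^2\le\frac{1+\delta}{1-\delta}\,\sin^2\angle\big(\hat p(A')r_0',\breve v'_{k+1}\big).\tag{14}$$

*The estimate.* We use the van Trees argument [13]. Differentiating with respect to $\xi_j$ gives
$$\partial_j\psi=(I+X_{11})^{-1}\big(b_j-(B_j)_{11}\psi\big).$$
The Jacobian of $\psi\mapsto\varphi$ is $I+O(\delta^2)$. Using (13), $\|B_j\|\le1$ and $\sum_j\|b_j\|\le\sqrt{k\sigma}$, we find
$$\sum_j\langle b_j,\partial_j\varphi\rangle\ge(1-C\delta)\sigma-C\|\psi\|\sqrt{k\sigma}\ge(1-C\delta)\sigma.\tag{15}$$

Let $s_j$ be the derivative with respect to $\xi_j$ of the logarithm of the joint density of $\xi$ and the data. The likelihood score has conditional mean zero, so
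$$\mathbb Es_j^2=\frac\ell2\,\mathbb E\|G^{-1/2}B_jG^{-1/2}\|_F^2+\frac{\pi^2}{h^2}\le\frac\ell{2(1-\delta)^2}+\frac{\pi^2k}{\delta^2}.$$
The prior density vanishes at $\pm h$. Integration by parts therefore gives
$$\mathbb E\Big\langle\hat\varphi-\varphi,\sum_js_jb_j\Big\rangle=\mathbb E\sum_j\langle b_j,\partial_j\varphi\rangle.$$
By the Cauchy–Schwarz inequality, the orthogonality of the $b_j$, and (15),
$$(1-C\delta)^2\sigma^2\le\mathbb E\|\hat\varphi-\varphi\|^2\cdot\sigma\Big(\frac\ell{2(1-\delta)^2}+\frac{\pi^2k}{\delta^2}\Big).$$
Together with (14), this proves part 2. ∎

For $\ell\ge Ck$, the choice $\delta=(k/\ell)^{1/3}$ gives the lower bound $(1-C(k/\ell)^{1/3})\,d_k/\ell$. It matches (3) as $\ell/k\to\infty$.

Symmetry is the whole source of the gain. If $A'$ may be nonsymmetric, every positive definite $G$ can be realized. The proof of part 2, with $B_j=(e_je_{k+1}^t+e_{k+1}e_j^t)/\sqrt2$, then gives the same bound with $k$ in place of $d_k$.

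Other oblivious sketches cannot do better in high dimension. Embed $(A',r_0')$ in $\mathbb R^n$ and rotate it by a uniformly random orthogonal matrix. Write any $\Omega$ as $MU$, where $U$ has $\ell$ orthonormal rows. The data then depend on the rotation only through a matrix distributed as an $\ell\times(k+1)$ corner of a random orthogonal matrix. For fixed $\ell$ and $k$, this corner multiplied by $\sqrt n$ converges in total variation to a standard Gaussian matrix [19]. Since the loss is bounded, part 2 holds up to an additive $o(1)$ as $n\to\infty$, even if the method knows $\Omega$.

## 5 A sum rule for the effective dimension

If $\beta_k\to0$ with $T_k$ fixed, then $L_k\to0$ and $d_k\to k$. Nothing is gained at a step where all Ritz pairs have converged. We now show that $d_k$ cannot be large at many steps unless the Ritz residuals or the gaps between Ritz values become very small.

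**Theorem 5.1.** *Assume $\dim\mathcal K_{N+1}=N+1$, and let $\rho_1,\dots,\rho_N$ be the Ritz residual norms at step $N$. Then*
$$\sum_{k=1}^N(d_k-1)\le\log\det(I+L_N)+2\sum_{j=1}^N\log\beta_j-2\sum_{i=1}^N\log\rho_i.\tag{16}$$

*Proof.* We bound $d_k-1$ by an increment of a log-determinant, as in the analysis of sequential regression [14], and then evaluate the determinant.

*Telescoping.* Describe a functional $\mu$ on $\mathbb P_{2k}$ by the coordinates
$$m_{2j}=\mu(p_j^2),\qquad m_{2j-1}=\mu(p_{j-1}p_j).$$
The polynomials involved have degrees $0,1,\dots,2k$, so $m_0,\dots,m_r$ determine $\mu$ on $\mathbb P_r$. In these coordinates, let $F_k$ be the matrix of the quadratic form $\|X\|_F^2=\sum_{i,j=0}^k\mu(p_ip_j)^2$. Then $F_0=(1)$.

The form $2\sum_{i=0}^{k-2}\mu(p_ip_k)^2$ involves only $m_0,\dots,m_{2k-2}$. Call its matrix $Q_k$. Then
$$F_k=(F_{k-1}+Q_k)\oplus(2)\oplus(1),$$
and the form $2\|X_{12}\|^2$ has matrix $Q_k\oplus(2)\oplus(0)$. By Lemma 3.2, the trace of the latter relative to $F_k$ is $d_k$. Applying $z/(1+z)\le\log(1+z)$ to the eigenvalues of $F_{k-1}^{-1}Q_k$, we obtain
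$$d_k-1=\mathrm{tr}\big((F_{k-1}+Q_k)^{-1}Q_k\big)\le\log\frac{\det F_k}{2\det F_{k-1}}.$$
The left side of (16) is therefore at most $\log(2^{-N}\det F_N)$.

*The determinant.* By (7),
$$\det F_N=2^N\det(I+L_N)\,J^2,$$
where $J$ is the absolute determinant of the change of coordinates from $m$ to $(a,g)$. The coordinate $\mu(p_N^2)$ is common to both systems. So $J$ is the absolute determinant of the change between two bases of $\mathbb P_{2N-1}$:
$$\mathcal B=(p_j^2,\ p_jp_{j+1})_{0\le j<N},\qquad\mathcal B'=(u_i^2,\ u_ip_N)_{1\le i\le N}.$$

Write $[\,\cdot\,]$ for the absolute determinant of a family of polynomials in the monomial basis. Put
$$\Gamma=\gamma_0\cdots\gamma_{N-1},\qquad\varrho=\prod_i\rho_i,\qquad\Delta=\prod_{i<j}|\theta_i-\theta_j|.$$
The basis $\mathcal B$ is triangular, so $[\mathcal B]=\Gamma^4\gamma_N$.

The $u_i$ arise from $p_0,\dots,p_{N-1}$ by an orthogonal transformation, so $[u_1,\dots,u_N]=\Gamma$. On the other hand, $u_i=\rho_i\gamma_N\prod_{j\ne i}(t-\theta_j)$. Hence
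$$\Gamma=\varrho\,\gamma_N^N\Delta,\qquad\prod_i|u_i(\theta_i)|=\varrho\,\gamma_N^N\Delta^2=\frac{\Gamma^2}{\varrho\,\gamma_N^N}.$$

The polynomial $u_i^2-u_i(\theta_i)u_i$ vanishes at every $\theta_j$, so it lies in the span of $u_1p_N,\dots,u_Np_N$. We may thus replace $u_i^2$ by $u_i(\theta_i)u_i$ in $[\mathcal B']$. The resulting coefficient matrix is block triangular, and
$$[\mathcal B']=\prod_i|u_i(\theta_i)|\cdot\Gamma\cdot\Gamma\gamma_N^N=\Gamma^4/\varrho.$$
Therefore $J=[\mathcal B']/[\mathcal B]=\prod_j\beta_j/\prod_i\rho_i$, which gives (16). ∎

Put $w=(\lambda_{\max}-\lambda_{\min})/2$ and
$$\tau=\frac1w\min\big\{\|Ay-\theta y\|:\ y\in\mathcal K_N,\ \|y\|=1,\ \theta\in\mathbb R\big\}\in(0,1].$$

**Corollary 5.2.** *Under the assumption of Theorem 5.1, let $\mathrm{gap}_i=\min_{j\ne i}|\theta_i-\theta_j|$ at step $N$. Then*
$$\frac1N\sum_{k=1}^Nd_k\le1+\frac1N\sum_{i=1}^N\Big[2\log\frac w{\rho_i}+\log\Big(1+\frac{w^2}{\mathrm{gap}_i^2}\Big)\Big]\le2+4\log\frac1\tau.$$

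*Proof.* Every $\beta_j$ is at most $w$. By (5), the $i$-th diagonal entry of $I+L_N$ is at most $1+w^2/\mathrm{gap}_i^2$. Hadamard's inequality and (16) give the first bound.

By the definition of $\tau$, we have $\rho_i\ge\tau w$. For $i\ne j$, take $y=\rho_ju_i-\rho_iu_j$ and $\theta=(\theta_i+\theta_j)/2$. Then (5) gives $\|Ay-\theta y\|=\frac12|\theta_i-\theta_j|\,\|y\|$, so $\mathrm{gap}_i\ge2\tau w$. Since $1+1/(4\tau^2)\le\frac54\tau^{-2}$, the second bound follows. ∎

The first bound tolerates converged eigenvalues. A Ritz pair with $\rho_i=we^{-\alpha N}$ contributes only $2\alpha$ through its residual term.

The next statement gives an a priori condition. It allows gaps and clusters in the spectrum, provided each cluster looks like a continuum to polynomials of degree $N$.

**Proposition 5.3.** *Let $\nu$ be a mixture of uniform distributions on intervals of length at least $\eta w$. Suppose that, for some $K\ge1$,*
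$$K^{-1}\int p^2\,d\nu\le\|p(A)\breve v_1\|^2\le K\int p^2\,d\nu\qquad(p\in\mathbb P_N).$$
*Then $\tau\ge\eta/(6KN^2)$, and consequently*
$$\frac1N\sum_{k=1}^Nd_k\le2+4\log\frac{6KN^2}\eta.$$

*Proof.* For $p\in\mathbb P_{N-1}$, expansion in Legendre polynomials gives $\max_{[-1,1]}p^2\le\frac{N^2}2\int_{-1}^1p^2$. The window $|t-\theta|\le1/(2N^2)$ thus carries at most half of this integral, and
$$\int_{-1}^1(t-\theta)^2p^2\ge\frac1{8N^4}\int_{-1}^1p^2.$$
Rescaling to each interval and averaging gives
$$\int(t-\theta)^2p^2\,d\nu\ge\frac{(\eta w)^2}{32N^4}\int p^2\,d\nu.$$
Now apply the hypothesis to $p$ and to $(t-\theta)p$, and use Corollary 5.2. ∎

## 6 Examples

### 6.1 The sum rule is asymptotically sharp

Let $A$ be tridiagonal with zero diagonal and off-diagonal entries $\beta_j=\sqrt j$, and let $r_0=e_1$. The $p_j$ are the normalized Hermite polynomials, which satisfy
$$p_k'=\sqrt k\,p_{k-1},\qquad p_k''=tp_k'-kp_k.$$
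By the Christoffel–Darboux formula, $\rho_i^2=\beta_kp_{k-1}(\theta_i)/p_k'(\theta_i)=1$. The differential equation gives $\sum_{j\ne i}(\theta_i-\theta_j)^{-1}=\theta_i/2$.

The spectrum of the resulting matrix $L_k$ is known [16], and can be derived as follows. Apply $L_k$ to the values of a polynomial $q$ of degree $r<k$. In terms of divided differences,
$$\sum_{j\ne i}\frac{q(\theta_i)-q(\theta_j)}{(\theta_i-\theta_j)^2}=\tfrac12\theta_iq'(\theta_i)-\sum_{j\ne i}q[\theta_i,\theta_i,\theta_j].$$
The last sum is a polynomial in $\theta_i$ of degree at most $r-2$. So $L_k$ is triangular in the monomial basis, with eigenvalues $r/2$ for $0\le r<k$. Therefore
$$d_k=\sum_{r=0}^{k-1}\frac2{r+2}\le2\log(k+1).\tag{17}$$
The right side of (16) equals $\log(2^{-N}N!\,(N+1)!)$. Both sides of (16) are thus $2N\log N+O(N)$.

### 6.2 A separation in sampling size

Let $A$ be tridiagonal of order $k+1$, with diagonal $(3,\dots,3,M)$, $M\ge4$, and off-diagonal entries $\beta_j=\sqrt{j/k}$. Let $r_0=e_1$. The dimension can be increased at will by appending a block $3I$.

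Gershgorin's theorem and the diagonal entries give $I\preceq T_k\preceq5I$, $A\succeq I$ and $M/3\le\kappa\le M+1$. The number $d_k$ depends only on $T_k$ and $\beta_k$, and is unchanged by shifting and scaling. It is therefore given by (17). By (G1) and Corollary 3.5, the corrected method with Gaussian sketches satisfies $\|x-\hat x_k\|_A^2\le(1+\zeta)\|x-\breve x_k\|_A^2$ with probability at least $3/4$, using
$$\ell=O\big(k+\kappa\log(k+1)/\zeta\big)$$
rows in total.

Now consider the uncorrected Gaussian ROPM iterate $x_k$. Formula (12) applies to it, with the vector $\psi$ of Section 2.3. Since $\beta_k=1$,
$$\|x-\breve x_k\|_A^2=\frac{\omega^2}{M-e_k^tT_k^{-1}e_k}\le\frac{\omega^2}{M-1}.$$
It follows that
$$\frac{\|x-x_k\|_A^2}{\|x-\breve x_k\|_A^2}-1\ge\frac{(M-1)\|\psi\|^2}{5(1+\|\psi\|)^2}\ge\frac{M-1}{10}\,\sin^2\angle(v_{k+1},\breve v_{k+1}).$$
By (6), the right side is at least $c\kappa k/\ell$ with probability at least $3/4$. The uncorrected method therefore needs $\ell\ge c\kappa k/\zeta$ for the same guarantee. For $\kappa\ge k$, the correction reduces the required sampling size by a factor of order at least $k/\log(k+1)$.
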